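# Quasi-symmetric Bregman distances in UMD Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bregman distance is quasi-symmetric if exchanging its arguments changes it by at most a constant factor. Under the usual assumptions on the generating function, this is exactly the condition under which a fixed relaxation makes all Bregman demigeneralized maps with a given constant in $(0,1)$ quasi-Bregman nonexpansive. We prove that every UMD Banach space has an equivalent norm, arbitrarily close to the given one, whose square generates a quasi-symmetric Bregman distance. The proof is nonconstructive. We also characterize, with exact constants, the Banach spaces that admit such a norm, by an inequality for a random inertial recursion. As an application, we prove strong convergence of a subgradient extragradient method with small constant inertia in UMD spaces of cotype 2. It applies to Lipschitz monotone operators and to maps that are demigeneralized for the new distance and satisfy the demiclosedness condition.

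**Keywords** Bregman distance · Symmetry coefficient · UMD space · Renorming · Bregman demigeneralized map · Subgradient extragradient method

**Mathematics Subject Classification** 46B03 · 46B09 · 47H09 · 47J25

## 1 Introduction

Projection methods for variational inequalities and fixed point problems are usually carried from Hilbert spaces to Banach spaces by replacing $\|x-y\|^2$ with a Bregman distance. The three point identity survives this change, but symmetry and the triangle inequality do not. We ask when the Bregman distance can be chosen so that both survive up to a constant.

Throughout, $E\neq\{0\}$ is a real Banach space. For a Gâteaux differentiable convex function $f:E\to\mathbb R$, put

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

We write $D$ when $f$ is understood. We call $f$ *admissible* if $E$ is reflexive and $f$ is a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. These are the standing assumptions of Ali, Ugwunnadi, Lawan and Khan [2]. The *symmetry coefficient* [4] of a strictly convex $f$ is

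$$s(f)=\inf_{x\ne y}\frac{D_f(y,x)}{D_f(x,y)}\in[0,1],$$

and $D_f$ is *quasi-symmetric* if $s(f)>0$.

**Definition 1.1** (see [2]) Let $\eta<1$, and let $T:E\to E$ have a nonempty fixed point set $F(T)$. The map $T$ is *$(\eta,0)$-Bregman demigeneralized* if

$$\langle\nabla f(x)-\nabla f(Tx),x-p\rangle\ge(1-\eta)D(x,Tx),\qquad x\in E,\ p\in F(T).$$

It is *quasi-Bregman nonexpansive* if $D(p,Tx)\le D(p,x)$ for all such $x$ and $p$.

Censor, Gibali and Reich [8] replaced the second projection of the extragradient method by a projection onto a half-space. Khan et al. [11] combined their method with inertia and demigeneralized maps in 2-uniformly convex spaces. The Bregman version in [2] contains the two operations

$$w_n=\nabla f^*\big(\nabla f(x_n)+\sigma_n(\nabla f(x_{n-1})-\nabla f(x_n))\big),\tag{1.1}$$

$$T_\alpha x=\nabla f^*\big((1-\alpha)\nabla f(x)+\alpha\nabla f(Tx)\big).\tag{1.2}$$

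Its analysis needs $T_\alpha$ to be quasi-Bregman nonexpansive. This is proved in [2, Lemma 3.1] for $\eta\le0$, whereas the application to strict pseudocontractions requires $0<\eta<1$. Proposition 2.3 below shows that in this range a suitable $\alpha$ exists precisely when $s(f)>0$. One therefore has to know which spaces carry such an $f$.

Kindermann [12] proved quasi-symmetry for the $p$th powers of the norms of $\ell_p$ and $L_p$, $1<p<\infty$. Nilsson and Giselsson [17] studied the coefficient of homogeneous functions, in particular of powers of the Euclidean norm. In $\mathbb R^n$, quasi-symmetry is tied to the engulfing property of Monge–Ampère sections; see Forzani and Maldonado [9]. These results concern particular functions or finite dimensions. The general renorming theorem of Pisier [18] gives power type convexity and smoothness in every superreflexive space, but power type estimates do not imply quasi-symmetry (Section 5).

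Let $1<q<\infty$, and let $\|\cdot\|_q$ be the norm of $L_q(E)$. The space $E$ is *UMD* if there is a finite constant $\beta$ such that

$$\Big\|\varepsilon_0F_0+\sum_{k=1}^N\varepsilon_k(F_k-F_{k-1})\Big\|_q\le\beta\|F_N\|_q\tag{1.3}$$

for all $E$-valued martingales $(F_k)$ and all signs $\varepsilon_k$. The property does not depend on $q$, and the least constant is denoted by $\beta_q(E)$. The class contains the reflexive Lebesgue, Sobolev, Orlicz and Schatten spaces. It is stable under subspaces, quotients, duals and the formation of $L_q(E)$; see [10]. Our main result is the following.

**Theorem 1.2** *Let $E$ be a UMD space, $1<q<\infty$, $\beta=\beta_q(E)$ and $0<\kappa\le1/(4\beta^2)$. There is a norm $|\cdot|$ on $E$ with*

$$\|x\|\le|x|\le(1-2\kappa\beta^2)^{-1}\|x\|$$

*such that $f=|\cdot|^q$ is admissible and*

$$\kappa D_f(x,y)\le D_f(y,x)\le\kappa^{-1}D_f(x,y),\qquad x,y\in E.$$

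*Moreover, $D_f$ is comparable, up to constant factors, to a power of a metric on $E$.*

Such a norm is automatically uniformly convex and uniformly smooth. Theorem 1.2 therefore contains the theorem of Maurey [15] and Aldous [1] that UMD spaces are superreflexive. Burkholder's geometric description of UMD [6] uses a biconvex function of two variables, while the property here belongs to the norm itself.

The proof rests on a characterization valid in every Banach space (Theorem 3.3). A norm with coefficient at least $\kappa$ exists if and only if a stability inequality holds for the recursion

$$X_{k+1}=X_k+\kappa(X_{k-1}-X_k)+\text{noise},$$

where the noise is measured by its conditional mean given $X_k$ alone. This is a random form of (1.1). In a UMD space we verify the inequality by splitting a Markov chain into a forward and a backward martingale. That device is due to Lyons and Zheng [13] for reversible processes, and Naor, Peres, Schramm and Sheffield [16] used it to study Markov type. Our chains need not be reversible, and the two martingales have unequal weights $1$ and $\kappa$. The UMD property allows the first to absorb the second.

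We do not claim that UMD is necessary. The norm is obtained by separation and compactness, and we give no formula for it.

## 2 Preliminaries

We use the following standard facts about an admissible $f$ [5, 7, 20]. The gradient $\nabla f$ is a bijection onto $E^*$, is uniformly continuous on bounded sets, and has inverse $\nabla f^*$. For bounded sequences, $D(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$. The Bregman projection $z=P^f_Cx$ onto a nonempty closed convex set $C$ is the point of $C$ characterized by

$$\langle\nabla f(x)-\nabla f(z),y-z\rangle\le0,\qquad y\in C.\tag{2.1}$$

Finally,

$$D(z,x)=D(z,y)+D(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle\tag{2.2}$$

and $D_{f^*}(\nabla f(y),\nabla f(x))=D_f(x,y)$. In particular, $s(f^*)=s(f)$.

**Lemma 2.1** *Let $f:E\to\mathbb R$ be continuous and convex. Choose $g(x)\in\partial f(x)$ for each $x$, and define $D$ with $g$ in place of $\nabla f$. Suppose that $0<\kappa<1$ and $D(y,x)\ge\kappa D(x,y)$ for all $x,y$. Then*

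$$t^{1+1/\kappa}D(x+h,x)\le D(x+th,x)\le t^{1+\kappa}D(x+h,x),\qquad 0\le t\le1.\tag{2.3}$$

*If $f=|\cdot|^q$ for an equivalent norm and some $q>1$, then this norm is uniformly convex and uniformly smooth, $g=\nabla f$, and $f$ is admissible.*

*Proof* The convex function $G(t)=D(x+th,x)$ satisfies $tG'(t)-G(t)=D(x,x+th)$ at each point of differentiability. Hence

$$(1+\kappa)G(t)\le tG'(t)\le(1+1/\kappa)G(t)$$

for almost every $t>0$. Thus $t^{-1-\kappa}G(t)$ is nondecreasing and $t^{-1-1/\kappa}G(t)$ is nonincreasing, which gives (2.3).

Let $f=|\cdot|^q$ and $r>0$. Both $f$ and $g$ are bounded on the ball $\|x\|\le r$. For large $R$ there is therefore a constant $K$ such that $1\le D(x+h,x)\le K$ whenever $\|x\|\le r$ and $\|h\|=R$. By (2.3),

$$(\|h\|/R)^{1+1/\kappa}\le D(x+h,x)\le K(\|h\|/R)^{1+\kappa},\qquad \|x\|\le r,\ \|h\|\le R.$$

So $f$ is uniformly Fréchet differentiable and totally convex on bounded sets. Adding the estimates for $h$ and $-h$ bounds $f(x+h)+f(x-h)-2f(x)$ on both sides, so the norm is uniformly convex and uniformly smooth. Consequently $E$ is reflexive and $f$ is Legendre [5]. □

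For admissible $f$ with $s(f)\ge\kappa$, applying (2.3) to $f^*$ gives

$$D\big(x,\nabla f^*((1-t)\nabla f(x)+t\nabla f(y))\big)\le t^{1+\kappa}D(x,y),\qquad0\le t\le1.\tag{2.4}$$

The next lemma is a dimension-free form of facts familiar from [9].

**Lemma 2.2** *Let $f$ be admissible with $s(f)\ge\kappa$, where $0<\kappa<1$, and put $K_0=\kappa^{-1}2^{1+1/\kappa}$. Then*

$$D(y+h,y)\le K_0D(y-h,y),\tag{2.5}$$

*and the same holds for $f^*$. Moreover,*

$$D(z,x)\le(1+K_0)\big(D(z,y)+D(y,x)\big),\tag{2.6}$$

*and $D$ is comparable to a power of a metric.*

*Proof* Put $x=y-h$. By (2.2), monotonicity of $\nabla f$ and (2.3),

$$D(y+h,y)\le D(x+2h,x)\le2^{1+1/\kappa}D(y,x)\le K_0D(x,y).$$

The same argument applies to $f^*$.

Now let $x,y,z$ be arbitrary and set $\xi=\nabla f(y)-\nabla f(x)$. The Fenchel–Young inequality and (2.5) for $f^*$ give

$$\langle\xi,z-y\rangle\le D(z,y)+D_{f^*}(\nabla f(y)+\xi,\nabla f(y))\le D(z,y)+K_0D(y,x).$$

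Together with (2.2), this proves (2.6). Thus $D(x,y)+D(y,x)$ is a quasi-metric comparable to $D$. Every quasi-metric is comparable to a power of a metric [14]. □

**Proposition 2.3** *Let $f$ be admissible.*

(i) *If $s(f)\ge\kappa$ with $0<\kappa<1$, and $T$ is $(\eta,0)$-Bregman demigeneralized, then for $0<\alpha<1$ and $p\in F(T)$,*

$$D(p,T_\alpha x)\le D(p,x)-\alpha(1-\eta-\alpha^\kappa)D(x,Tx).\tag{2.7}$$

(ii) *Let $\eta,\alpha\in(0,1)$. If $T_\alpha$ is quasi-Bregman nonexpansive for every $(\eta,0)$-Bregman demigeneralized $T:E\to E$, then $s(f)\ge\alpha\eta/(1-\alpha)$.*

*Proof* By (2.2),

$$D(p,T_\alpha x)=D(p,x)+D(x,T_\alpha x)-\alpha\langle\nabla f(x)-\nabla f(Tx),x-p\rangle.\tag{2.8}$$

Part (i) follows from (2.4).

For (ii), take $x\ne y$ and put $\xi=\nabla f(y)-\nabla f(x)$. Choose $p$ with $\langle\xi,p-x\rangle=(1-\eta)D(x,y)$. Define $Tx=y$, and $Tz=p$ for $z\ne x$. Then $F(T)=\{p\}$. The map $T$ is $(\eta,0)$-Bregman demigeneralized, by the choice of $p$ and because $\langle\nabla f(z)-\nabla f(p),z-p\rangle\ge D(z,p)$.

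Put $G(t)=D_{f^*}(\nabla f(x)+t\xi,\nabla f(x))$. The hypothesis and (2.8) give $G(\alpha)\le\alpha(1-\eta)G(1)$. By convexity,

$$D(y,x)=G'(1)-G(1)\ge\frac{G(1)-G(\alpha)}{1-\alpha}-G(1)\ge\frac{\alpha\eta}{1-\alpha}D(x,y).\qquad\square$$

**Lemma 2.4** [19] *Let $L_n\ge0$ satisfy $L_{n+1}\le(1-t_n)L_n+t_nc_n$, where $t_n\in(0,1)$ and $\sum t_n=\infty$. Suppose that $\limsup_k c_{n_k}\le0$ for every subsequence with $\liminf_k(L_{n_k+1}-L_{n_k})\ge0$. Then $L_n\to0$.*

## 3 Main Results

Fix $1<q<\infty$ and $0<\kappa<1$. A *$\kappa$-balanced flow* is a finitely supported function $\pi:E\times E\to[0,\infty)$ such that

$$\sum_y\pi(x,y)(y-x)=\kappa\sum_y\pi(y,x)(y-x)\qquad\text{for every }x\in E.\tag{3.1}$$

Its net outflow is $\rho(x)=\sum_y\pi(x,y)-\sum_y\pi(y,x)$. Writing $\rho_+$ and $\rho_-$ for the positive and negative parts of $\rho$, we put

$$I_\pm(\pi)=\sum_x\rho_\pm(x)\|x\|^q,\qquad V(\pi)=\sum_{x,y}\pi(x,y)\|y-x\|^q .$$

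**Lemma 3.1** *Let $B\ge1$ and $c\ge0$. Suppose that every $\kappa$-balanced flow satisfies*

$$I_+(\pi)+cV(\pi)\le B^qI_-(\pi).\tag{3.2}$$

*Then there is a norm with $\|x\|\le|x|\le B\|x\|$ such that $f=|\cdot|^q$ is admissible and*

$$D_f(y,x)\ge\kappa D_f(x,y)+c\|y-x\|^q,\qquad x,y\in E.\tag{3.3}$$

*Proof* We treat the values $f(x)$ and the prospective gradients $g(x)$ as independent unknowns. Put $D(y,x)=f(y)-f(x)-\langle g(x),y-x\rangle$ and

$$\begin{aligned}\Lambda(x,y)&=D(y,x)-\kappa D(x,y)\\&=(1+\kappa)(f(y)-f(x))-\langle g(x)+\kappa g(y),y-x\rangle.\end{aligned}\tag{3.4}$$

Consider the system of linear inequalities

$$\|x\|^q\le f(x)\le B^q\|x\|^q,\qquad\Lambda(x,y)\ge c\|y-x\|^q.\tag{3.5}$$

Every solution satisfies $D(y,x)\ge\kappa D(x,y)\ge\kappa^2D(y,x)$, and hence $D\ge0$.

*Step 1: finite sets.* Let $S\subset E$ be finite. We claim that (3.5) can be solved for $x,y\in S$, with $g(x)\in(\operatorname{span}S)^*$.

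Let $P\subset\mathbb R^{S\times S}$ consist of the arrays that are dominated entrywise by $\Lambda$ for some pair $(f,g)$ satisfying the first condition in (3.5). This is a nonempty polyhedron, so it is closed. If the claim fails, we can strictly separate the array $(c\|y-x\|^q)$ from $P$. Since $P$ is closed downwards, the separating functional $\pi$ is nonnegative. Thus

$$\sup_{f,g}\sum_{x,y}\pi(x,y)\Lambda(x,y)<cV(\pi).$$

Each $g(x)$ is unconstrained, so its coefficient in this sum must vanish. By (3.4), that is exactly (3.1). The sum then equals $-(1+\kappa)\sum_x\rho(x)f(x)$, and taking the supremum over $f$ gives

$$(1+\kappa)\big(B^qI_-(\pi)-I_+(\pi)\big)<cV(\pi).$$

This contradicts (3.2).

*Step 2: the whole space.* Choose a solution $(f_S,g_S)$ for each finite $S$. If $x$ and $x\pm h$ belong to $S$, then $D\ge0$ gives

$$|\langle g_S(x),h\rangle|\le B^q(\|x\|+\|h\|)^q.\tag{3.6}$$

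Take limits of $f_S(x)$ and $\langle g_S(x),h\rangle$ along an ultrafilter on the finite subsets of $E$ that contains $\{S:S\supset S_0\}$ for every finite $S_0$. Each limit $g(x)$ is linear, and it is continuous by (3.6). We obtain a solution of (3.5) on $E$ with $g:E\to E^*$.

*Step 3: homogeneity.* The set of all these solutions is convex. By (3.5) and (3.6), it is compact for pointwise convergence of the numbers $f(x)$ and $\langle g(x),h\rangle$. It is preserved by the commuting continuous affine maps

$$(f,g)\mapsto\big(|t|^{-q}f(t\,\cdot),\ t|t|^{-q}g(t\,\cdot)\big),\qquad t\in\mathbb R\setminus\{0\}.$$

The Markov–Kakutani theorem provides a common fixed point. For this solution, $f$ is even and $q$-homogeneous. Since $D\ge0$, the function $f$ is convex and $g(x)\in\partial f(x)$. Hence $|x|=f(x)^{1/q}$ is a norm, and Lemma 2.1 completes the proof. □

Let $X_0,\dots,X_N$ be $E$-valued random vectors taking finitely many values. Put $d_k=X_k-X_{k-1}$ for $1\le k\le N$, put $d_0=d_{N+1}=0$, and define

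$$r_k=\mathbb E(d_{k+1}+\kappa d_k\mid X_k),\qquad0\le k\le N.\tag{3.7}$$

Thus $r_k$ is the conditional mean of the error in the inertial step $X_{k+1}\approx X_k+\kappa(X_{k-1}-X_k)$.

**Lemma 3.2** *Let $\pi$ be a $\kappa$-balanced flow. There are $\omega>0$ and, for every $N$, a Markov chain $X_0,\dots,X_N$ with values in a fixed finite set such that, as $N\to\infty$,*

$$\mathbb E\|X_0\|^q\to\omega I_+(\pi),\qquad\mathbb E\|X_N\|^q\to\omega I_-(\pi),$$

$$\sum_{k=1}^N\mathbb E\|d_k\|^q\to\omega V(\pi),\qquad\sum_{k=0}^N\|r_k\|_q\to0.$$

*Proof* Put $\nu_k=(N-k)\rho_++k\rho_-+N\mathbf 1_{\{0\}}$. Since $\sum_x\rho(x)=0$, the number $Z_N=\sum_x\nu_k(x)+\sum_{x,y}\pi(x,y)$ does not depend on $k$. Prescribe

$$\mathbb P(X_k=x,\ X_{k+1}=y)=\frac{\pi(x,y)+\mathbf 1_{\{x=y\}}\nu_k(x)}{Z_N},\qquad0\le k<N.$$

Because $\nu_{k+1}=\nu_k-\rho$, the second marginal at step $k$ equals the first marginal at step $k+1$. These laws therefore define a Markov chain.

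By (3.1), $r_k=0$ for $0<k<N$. Also $\mathbb E\|d_k\|^q=V(\pi)/Z_N$ for $1\le k\le N$, so $\|r_0\|_q+\|r_N\|_q\to0$. The remaining limits hold with

$$\omega=\lim_{N\to\infty} \frac N{Z_N}=\Big(1+\sum_x\rho_+(x)\Big)^{-1}.\qquad\square$$

**Theorem 3.3** *Let $E$ be any Banach space, $1<q<\infty$, $0<\kappa<1$ and $B\ge1$. The following are equivalent.*

(a) *There is a norm with $\|x\|\le|x|\le B\|x\|$ such that $|\cdot|^q$ is admissible and $s(|\cdot|^q)\ge\kappa$.*

(b) *Every finite sequence of finitely valued random vectors satisfies, with $r_k$ as in (3.7),*

$$\mathbb E\|X_0\|^q\le B^q\Big(\mathbb E\|X_N\|^q+q\sum_{k=0}^N\mathbb E\big[\|X_k\|^{q-1}\|r_k\|\big]\Big).\tag{3.8}$$

(c) *Every $\kappa$-balanced flow satisfies $I_+(\pi)\le B^qI_-(\pi)$.*

*Proof* Assume (a), and take $f=|\cdot|^q$ and $g=\nabla f$ in (3.4). Then $\Lambda\ge0$. Summing $\Lambda(X_{k-1},X_k)$ over $k$ and taking expectations gives

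$$0\le(1+\kappa)\,\mathbb E\big(f(X_N)-f(X_0)\big)-\sum_{k=0}^N\mathbb E\langle\nabla f(X_k),r_k\rangle.$$

Since $|\langle\nabla f(x),h\rangle|\le qB^q\|x\|^{q-1}\|h\|$, we obtain (b). Applying (b) to the chains of Lemma 3.2 and letting $N\to\infty$ gives (c). Finally, (c) implies (a) by Lemma 3.1 with $c=0$. □

We now use the UMD property. For random vectors $a_1,\dots,a_N$, write

$$Q(a)=\Big(\mathbb E\,\mathbb E_\varepsilon\Big\|\sum_{k=1}^N\varepsilon_ka_k\Big\|^q\Big)^{1/q},$$

where the $\varepsilon_k$ are independent uniform signs, independent of everything else. This is a norm on such sequences. It is unchanged by permuting the terms, and it does not increase when a term is replaced by zero.

**Lemma 3.4** *Let $E$ be UMD, $\beta=\beta_q(E)$, $0<\kappa\le1/(4\beta^2)$ and $B_0=(1-2\kappa\beta^2)^{-1}$. Let $X_0,\dots,X_N$ be a finitely valued Markov chain in $E$, and put $\delta=\sum_{k=0}^N\|r_k\|_q$. Then*

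$$\|X_0\|_q\le B_0\|X_N\|_q+4\delta,\qquad Q(d)\le5\beta\|X_N\|_q+10\beta\delta.$$

*Proof* Let $\mathcal F_k=\sigma(X_0,\dots,X_k)$ and $\mathcal G_k=\sigma(X_k,\dots,X_N)$. For $1\le k\le N$, consider the forward and backward martingale difference projections

$$\Delta_k=\mathbb E(\cdot\mid\mathcal F_k)-\mathbb E(\cdot\mid\mathcal F_{k-1}),\qquad\widehat\Delta_k=\mathbb E(\cdot\mid\mathcal G_{k-1})-\mathbb E(\cdot\mid\mathcal G_k).$$

Averaging (1.3) over $\varepsilon_0$ shows that $\sum_k\varepsilon_k\Delta_k$ and $\sum_k\varepsilon_k\widehat\Delta_k$ have norm at most $\beta$ on $L_q(E)$, for every choice of signs.

*Step 1: the two martingales.* Put $v_k=\mathbb E(d_k\mid X_k)$, so that $v_0=0$ and $r_N=\kappa v_N$. By the Markov property, the past and the future are conditionally independent given the present. Hence

$$\mathbb E(d_k\mid\mathcal F_{k-1})=r_{k-1}-\kappa v_{k-1},\qquad\mathbb E(d_k\mid\mathcal G_k)=v_k.$$

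Since $d_k$ is measurable for both $\mathcal F_k$ and $\mathcal G_{k-1}$, it follows that

$$m_k:=\Delta_kd_k=d_k+\kappa v_{k-1}-r_{k-1},\qquad\widehat m_k:=\widehat\Delta_kd_k=d_k-v_k.\tag{3.9}$$

Set

$$Y=(1+\kappa)X_0+\sum_{k=1}^Nm_k,\qquad\widehat M=\sum_{k=1}^N\widehat m_k.$$

The terms $v_1,\dots,v_{N-1}$ cancel in $Y+\kappa\widehat M$, and we obtain

$$Y+\kappa\widehat M=(1+\kappa)X_N-\sum_{k=0}^Nr_k.\tag{3.10}$$

*Step 2: comparison.* Since $\Delta_kY=m_k$, we have $Q(m)\le\beta\|Y\|_q$. Orthogonality of the signs gives

$$\widehat M=\mathbb E_\varepsilon\Big[\Big(\sum_k\varepsilon_k\widehat\Delta_k\Big)\Big(\sum_j\varepsilon_jd_j\Big)\Big],$$

and therefore

$$\|\widehat M\|_q\le\beta Q(d).\tag{3.11}$$

Since $\widehat\Delta_k\widehat M=\widehat m_k$, we also have $Q(\widehat m)\le\beta\|\widehat M\|_q\le\beta^2Q(d)$. The second identity in (3.9) now yields

$$Q(v_0,\dots,v_{N-1})\le Q(v_1,\dots,v_N)\le(1+\beta^2)Q(d)\le2\beta^2Q(d).$$

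By the first identity in (3.9), $Q(d)\le\beta\|Y\|_q+2\kappa\beta^2Q(d)+\delta$. As $2\kappa\beta^2\le1/2$,

$$Q(d)\le2\beta\|Y\|_q+2\delta.\tag{3.12}$$

*Step 3: absorption.* Combining (3.10), (3.11) and (3.12), we get

$$\|Y\|_q\le(1+\kappa)\|X_N\|_q+2\kappa\beta^2\|Y\|_q+2\delta.$$

Since $B_0\le2$, this gives $\|Y\|_q\le(1+\kappa)B_0\|X_N\|_q+4\delta$. The first assertion follows because $\mathbb E(Y\mid\mathcal F_0)=(1+\kappa)X_0$. The second follows from (3.12) and $(1+\kappa)B_0\le5/2$. □

*Proof of Theorem 1.2* Let $\pi$ be a $\kappa$-balanced flow. Apply Lemma 3.4 to the chains of Lemma 3.2 and let $N\to\infty$. This gives $I_+(\pi)\le B_0^qI_-(\pi)$. Theorem 3.3 provides the norm, and Lemma 2.2 provides the metric. □

The norm can also be given the convexity exponent permitted by the cotype of the space. Recall that $E$ has *cotype $q$* with constant $c_q$ if $\sum_k\|x_k\|^q\le c_q^q\,\mathbb E_\varepsilon\|\sum_k\varepsilon_kx_k\|^q$ for all finite families.

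**Theorem 3.5** *In the setting of Theorem 1.2, suppose that $q\ge2$ and that $E$ has cotype $q$. For each $B>B_0=(1-2\kappa\beta^2)^{-1}$, there is a norm with $\|x\|\le|x|\le B\|x\|$ such that $f=|\cdot|^q$ is admissible, $s(f)\ge\kappa$, and*

$$D_f(y,x)\ge c\|y-x\|^q,\qquad\text{where }c=\frac{B^q-B_0^q}{(5\beta c_q)^q}.$$

*Proof* Cotype gives $\sum_k\mathbb E\|d_k\|^q\le c_q^qQ(d)^q$. By Lemmas 3.2 and 3.4, every $\kappa$-balanced flow satisfies both $V(\pi)\le(5\beta c_q)^qI_-(\pi)$ and $I_+(\pi)\le B_0^qI_-(\pi)$. Thus (3.2) holds, and Lemma 3.1 applies. □

We can now identify the spaces in which the relaxation lemma of [2] extends to positive $\eta$. Allowing nonhomogeneous Bregman functions does not enlarge this class.

**Corollary 3.6** *For a Banach space $E$ and $\eta\in(0,1)$, the following are equivalent.*

(i) *There are an admissible $f$ and $\alpha\in(0,1)$ such that $T_\alpha$ is quasi-Bregman nonexpansive for every $(\eta,0)$-Bregman demigeneralized $T:E\to E$.*

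(ii) *Some equivalent norm has an admissible square with positive symmetry coefficient.*

(iii) *Inequality (3.8) holds with $q=2$ for some $\kappa\in(0,1)$ and $B\ge1$.*

*These conditions hold in every UMD space, and they imply superreflexivity.*

*Proof* In view of Lemma 2.1, Proposition 2.3 and Theorems 1.2 and 3.3, it remains to deduce (ii) from the existence of an admissible $f$ with $s=s(f)>0$.

The function $F(x)=f(x)+f(-x)-2f(0)$ is even and has $s(F)\ge s$. Let $|\cdot|$ be the equivalent norm with unit ball $\{F\le1\}$. If $|x|=1$, then $D_F(x,0)=1$, so

$$\langle\nabla F(x),x\rangle=1+D_F(0,x)\in[1,1+1/s].$$

The functional $j(x)=\nabla F(x)/\langle\nabla F(x),x\rangle$ is norming for $x$. For $|x|=|y|=1$,

$$1-\langle j(x),y\rangle=\frac{D_F(y,x)}{\langle\nabla F(x),x\rangle}\ge\frac{s^2}{1+s}\big(1-\langle j(y),x\rangle\big).$$

For $a,b\ge0$, using the subgradient $2aj(x)$ at $ax$, we have

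$$D_{|\cdot|^2}(by,ax)=(a-b)^2+2ab\big(1-\langle j(x),y\rangle\big).$$

Hence Lemma 2.1 applies with $\kappa=s^2/(1+s)$. □

## 4 Applications

Let $C\subset E$ be nonempty, closed and convex, and let $A:E\to E^*$ be monotone and $L$-Lipschitz. Write

$$VI(C,A)=\{p\in C:\langle Ap,z-p\rangle\ge0\text{ for all }z\in C\}.$$

The map $I-T$ is *demiclosed at zero* if $z_n\rightharpoonup z$ and $\|z_n-Tz_n\|\to0$ imply $Tz=z$. Given $x_0,x_1,u\in E$, consider

$$\begin{cases}w_n=\nabla f^*\big(\nabla f(x_n)+\theta(\nabla f(x_n)-\nabla f(x_{n-1}))\big),\\ y_n=P^f_C\nabla f^*(\nabla f(w_n)-\lambda Aw_n),\\ H_n=\{z:\langle\nabla f(w_n)-\lambda Aw_n-\nabla f(y_n),z-y_n\rangle\le0\},\\ z_n=P^f_{H_n}\nabla f^*(\nabla f(w_n)-\lambda Ay_n),\\ v_n=T_\alpha z_n,\\ x_{n+1}=\nabla f^*\big(\gamma_n\nabla f(u)+(1-\gamma_n)\nabla f(v_n)\big).\end{cases}\tag{4.1}$$

In [2] the coefficient $\sigma_n$ in (1.1) is positive, so that step is an average. Here $\theta>0$ gives an extrapolation.

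**Theorem 4.1** *Let $f$ be admissible with $s(f)\ge\kappa$, where $0<\kappa<1$. Let $T:E\to E$ be $(\eta,0)$-Bregman demigeneralized, with $\eta<1$ and $I-T$ demiclosed at zero. Assume $\Omega=F(T)\cap VI(C,A)\neq\emptyset$. Let $\lambda>0$ and $\alpha,\mu\in(0,1)$, and suppose that*

(C1) $\lambda\langle Aw-Ay,z-y\rangle\le\mu\big(D(z,y)+D(y,w)\big)$ *for all* $w,y,z\in E$;

(C2) $\alpha^\kappa<1-\eta$;

(C3) $0<\gamma_n\le1/2$, $\gamma_n\to0$ *and* $\sum\gamma_n=\infty$.

*There is $\theta_0>0$, depending only on $\kappa,\mu,\alpha,\eta$, such that for every $\theta\in[0,\theta_0]$ the sequence (4.1) converges strongly to $p=P^f_\Omega u$.*

*Proof* The set $F(T)$ is the intersection over $x$ of the closed convex sets of points $p$ satisfying the inequality in Definition 1.1, as one sees by taking $x=p$. The set $VI(C,A)$ is closed and convex by Minty's lemma. So $p=P^f_\Omega u$ is well defined. Put

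$$a_n=D(p,x_n),\qquad e_n=D(x_n,x_{n-1}),\qquad W_n=D(p,w_n),$$

$$R_n=D(y_n,w_n)+D(z_n,y_n)+D(z_n,Tz_n).$$

*Step 1: one iteration.* We have $p\in C\subset H_n$ and $\langle Ay_n,p-y_n\rangle\le0$. From (2.1), (2.2) and $z_n\in H_n$,

$$\begin{aligned}D(p,z_n)&\le W_n-D(z_n,w_n)+\lambda\langle Ay_n,y_n-z_n\rangle\\&\le W_n-D(z_n,y_n)-D(y_n,w_n)+\lambda\langle Aw_n-Ay_n,z_n-y_n\rangle.\end{aligned}$$

By (C1) and (2.7), $D(p,v_n)\le W_n-c_1R_n$, where $c_1=\min\{1-\mu,\alpha(1-\eta-\alpha^\kappa)\}>0$.

The function $\xi\mapsto D(p,\nabla f^*\xi)$ is convex with gradient $\nabla f^*\xi-p$. Its convexity, and its gradient inequality at $\nabla f(x_{n+1})$ tested against $\gamma_n\nabla f(p)+(1-\gamma_n)\nabla f(v_n)$, give

$$a_{n+1}\le(1-\gamma_n)(W_n-c_1R_n)+\gamma_nb_n,\tag{4.2}$$

where $b_n=\min\{D(p,u),\langle\nabla f(u)-\nabla f(p),x_{n+1}-p\rangle\}$.

*Step 2: the inertial term.* By (2.2),

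$$W_n=a_n+\theta(a_n-a_{n-1}+e_n)+D(x_n,w_n).$$

For $\theta\le1$, convexity and (2.5) for $f^*$ give $D(x_n,w_n)\le K_0\theta e_n$. By (2.4), $D(z_n,v_n)\le R_n$ and $D(v_n,x_{n+1})\le\gamma_n^{1+\kappa}D(v_n,u)$. Apply (2.6) and quasi-symmetry along the chains $(p,x_n,x_{n-1})$, $(v_n,p,u)$ and $(x_n,w_n,y_n,z_n,v_n,x_{n+1})$. We obtain $K\ge1$, depending only on $\kappa$, such that

$$\begin{aligned}W_n&\le(1+\theta)a_n-\theta a_{n-1}+K\theta e_n,\\ a_{n-1}&\le K(a_n+e_n),\\ e_{n+1}&\le K\big(\theta e_n+R_n+\gamma_n^{1+\kappa}(W_n+D(p,u))\big).\end{aligned}\tag{4.3}$$

Set $\tau=c_1/(4K)$ and $\theta_0=\tau/(8K)$. As in the Hilbert space analysis of Alvarez and Attouch [3], consider

$$L_n=a_n-\theta a_{n-1}+\tau e_n.$$

For $\theta\le\theta_0$, (4.3) gives

$$L_n\ge\tfrac12(a_n+\tau e_n),\qquad W_n\le\theta a_n+L_n-\tfrac78\tau e_n\le2L_n.$$

Insert the bound for $W_n$ into (4.2), and add $\tau$ times the last inequality of (4.3). Once $2\gamma_n^\kappa\le1/2$, the result is

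$$L_{n+1}\le\Big(1-\frac{\gamma_n}2\Big)L_n-\frac\tau4e_n-\frac{c_1}4R_n+\gamma_n\big(b_n+\gamma_n^\kappa D(p,u)\big).\tag{4.4}$$

Since $b_n\le D(p,u)$, the sequence $(L_n)$ is bounded. Hence so are $(a_n)$, $(W_n)$ and $(R_n)$. By quasi-symmetry, (2.6) and strong coercivity, the iterates in (4.1) and the points $Tz_n$ are bounded.

*Step 3: convergence.* Take a subsequence with $\liminf_k(L_{n_k+1}-L_{n_k})\ge0$. Along it, (4.4) gives $e_n,R_n\to0$, and (4.3) gives $e_{n+1}\to0$. Thus the mutual norm distances of $x_n,w_n,y_n,z_n,Tz_n,x_{n+1}$ tend to zero along this subsequence.

Let $\bar x$ be a weak cluster point of $(x_{n_k+1})$. Then $\bar x\in C$, and $\bar x\in F(T)$ by demiclosedness. For $z\in C$, monotonicity and (2.1) give

$$\lambda\langle Az,z-y_n\rangle\ge\langle\lambda(Ay_n-Aw_n)+\nabla f(w_n)-\nabla f(y_n),z-y_n\rangle.$$

The right side tends to zero along the subsequence, so $\langle Az,z-\bar x\rangle\ge0$. Minty's lemma gives $\bar x\in\Omega$. By (2.1), $\limsup_kb_{n_k}\le0$. Lemma 2.4 applied to (4.4) now yields $L_n\to0$, and therefore $x_n\to p$. □

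**Corollary 4.2** *Let $E$ be a UMD space of cotype 2. There are an equivalent norm $|\cdot|$ and constants $\kappa\in(0,1)$ and $c>0$, depending only on $E$, such that $f=|\cdot|^2$ satisfies the assumption on $f$ in Theorem 4.1, and (C1) holds whenever $\lambda L\le2\mu c$. If $A=0$, the cotype assumption can be omitted.*

*Proof* Take $f$, $\kappa$ and $c$ from Theorem 3.5 with $q=2$. Then

$$\lambda\langle Aw-Ay,z-y\rangle\le\frac{\lambda L}2\big(\|w-y\|^2+\|z-y\|^2\big)\le\frac{\lambda L}{2c}\big(D(y,w)+D(z,y)\big).$$

If $A=0$, condition (C1) is automatic and Theorem 1.2 suffices. □

**Remark 4.3** The class of Bregman demigeneralized maps depends on $f$. In Corollary 4.2 it is the class defined by the new norm. We do not assert that a map which is demigeneralized for one norm remains so for another.

## 5 An example

The choice of $f$ matters even on $E=\mathbb R$. Let $f(t)=t^2$ for $t\ge0$ and $f(t)=t^4$ for $t\le0$. This function is admissible. On each bounded interval it satisfies power type estimates

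$$c|x-y|^4\le D_f(y,x)\le K|x-y|^2$$

with $c,K>0$. For $x=-a$ and $y=a^2$, where $a>0$, we have $f(x)=f(y)$ and

$$D_f(y,x)=4a^4(1+a),\qquad D_f(x,y)=2a^3(1+a).$$

The ratio is $2a$, so $s(f)=0$. By Proposition 2.3(ii), for every $\eta,\alpha\in(0,1)$ there is an $(\eta,0)$-Bregman demigeneralized map whose relaxation $T_\alpha$ is not quasi-Bregman nonexpansive. Thus the restriction $\eta\le0$ in [2, Lemma 3.1] cannot be removed for an arbitrary admissible $f$. Theorem 1.2 and Proposition 2.3(i) remove it in every UMD space, for a suitable $f$ and all $\alpha\in(0,1)$ with $\alpha^\kappa\le1-\eta$.
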